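# AN EFFECTIVE DIMENSION FOR HOMOGENEOUS INTERIOR-POINT ALGORITHMS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

For a semidefinite programming (SDP) problem of order $n$ that has a primal-dual solution $(X^*,y^*,S^*)$, the homogeneous predictor-corrector algorithm of Potra and Sheng finds an $\epsilon$-approximate solution in $O(\sqrt n\,\Lambda)$ iterations. Here $\Lambda$ is logarithmic in $1/\epsilon$, in the initial residual and in the size of the solution. We prove that, for the same algorithm, $n$ can be replaced by an effective dimension $\nu\le n+2$ that is controlled by the eigenvalues of $X^*+S^*$. No Slater condition, strict complementarity, nondegeneracy or error bound is assumed.

If all but $d$ eigenvalues of $\mathrm{diag}(X^*+S^*,1)$ are at least $\delta$ times the mean eigenvalue, the bound is $O(\sqrt{d+1}\,\Lambda+\sqrt{n\Lambda\ln(1/\delta)})$. We also obtain a warm-start theorem. Given a symmetric matrix within Frobenius distance $\eta$ of $X^*-S^*$, the factor $\sqrt n$ becomes $\sqrt\ell$, where $\ell\le n$ is computed from $\eta$ and that matrix, and $\eta$ replaces the size of the solution in the logarithm. The bound $O(\sqrt\nu\,\Lambda)$ is attained. In particular, the worst case over all data remains $\sqrt n\,\Lambda$.

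*Keywords:* Semidefinite programming; homogeneous interior-point algorithm; iteration complexity; warm start

## 1 INTRODUCTION

Let $C,A_1,\dots,A_m\in\mathcal S^n$ and $b\in R^m$ be given, with $A_1,\dots,A_m$ linearly independent. They define the SDP problem

$$(P)\quad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\} \tag{1.1}$$

and its dual

$$(D)\quad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}. \tag{1.2}$$

By a solution we mean a triple $(X,y,S)$ with

$$A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad \sum_{i=1}^m y_iA_i+S=C,\qquad X\bullet S=0,\qquad X,S\succeq0. \tag{1.3}$$

The set of solutions, which may be empty, is denoted by $\mathcal F^*$. The set $\mathcal F_\epsilon$ of $\epsilon$-approximate solutions consists of the triples with $X,S\succeq0$ for which $X\bullet S$, all $|b_i-A_i\bullet X|$ and $\|C-\sum_i y_iA_i-S\|_F$ are at most $\epsilon$.

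Potra and Sheng [14] extended the homogeneous approach of linear programming [19] to (1.3); see also [3]. Their predictor-corrector algorithm starts from identity matrices, with residual error $\epsilon_0$. Put

$$\Lambda(\rho)=\max\{2,\ \ln(4(\rho+1)^2\epsilon_0/\epsilon)\}. \tag{1.4}$$

By [14, Theorem 5.2], within $O(\sqrt n\,\Lambda(\rho))$ iterations the algorithm either reaches $\mathcal F_\epsilon$ or shows that no solution has $\mathrm{Tr}(X^*+S^*)\le\rho$.

Four lines of work go beyond estimates of this type.

- Other barriers reduce $\sqrt n$ when $m$ is small. The factor is $(mn)^{1/4}$ for the volumetric-logarithmic barrier [1], and $\sqrt m$ up to logarithms for the recent barrier of Song and Zhang [17].
- Superlinear convergence has been studied under strict complementarity [7, 15], and recently without it by Mohammad-Nezhad, Sampourmahani and Terlaky [9]. This concerns the final phase of the iteration.
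- Iteration counts have been related to curvature integrals of the central path [18, 22, 5]. For linear programming, Monteiro and Tsuchiya [11] bound the integral by a polynomial in $n$ times the logarithm of a condition number of the constraint matrix.
- Warm starts have been analyzed by Yıldırım and Wright [20] and, for the homogeneous model, by Skajaa, Andersen and Ye [16]. There the gain is in the argument of the logarithm.

In this paper we show that the factor $\sqrt n$ in the theorem of Potra and Sheng can be replaced by $\sqrt\nu$, without changing their algorithm. Let $(X^*,y^*,S^*)$ be any solution and let $\Lambda=\Lambda(\mathrm{Tr}(X^*+S^*))$. If $z_1,\dots,z_{n+1}$ are the eigenvalues of $\mathrm{diag}(X^*+S^*,1)$ and $\bar z$ is their mean, then the number of iterations is

$$O(\sqrt\nu\,\Lambda),\qquad\text{where}\qquad \nu\le1+\sum_{i=1}^{n+1}\min\Big\{1,\frac{\ln(\bar z/z_i)}{\Lambda}\Big\}\le n+2 . \tag{1.5}$$

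Neither $m$ nor any condition number of the $A_i$ enters this estimate of $\nu$. The full result, Theorem 5.3, also covers infeasibility detection, every exactly centered starting point and, with fixed neighborhood sizes, every direction in the Monteiro–Zhang family. It has the following consequences.

1. If at most $d$ of the $z_i$ are below $\delta\bar z$, then $O(\sqrt{d+1}\,\Lambda+\sqrt{n\Lambda\ln(1/\delta)})$ iterations suffice.
2. For solvable trace minimization problems ($C=I$), the factor $\sqrt n$ can be replaced by $(1+\mathrm{Tr}X^*+\|\sum_i y_i^*A_i\|_F^2)^{1/2}$.
3. Suppose that a symmetric matrix $\hat Z$, with eigenvalues $|\zeta_1|\le\dots\le|\zeta_n|$, is within Frobenius distance $\eta$ of $X^*-S^*$ for some solution. Let $\ell$ be the least $j$ with $j\zeta_j^2\ge\eta^2$, or $n$ if there is none. From a starting point built from $\hat Z$ and $\eta$, the algorithm needs $O(\sqrt\ell\,\ln(2n+\eta(a+\eta)/\epsilon))$ iterations, where $a=\max\{1,\max_i\|A_i\|_F\}$.

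When $\nu$ or $\ell$ is bounded, these counts depend on the dimension only through the logarithm, whereas the bounds of [14, 1, 17] contain a factor of at least $\sqrt{\min\{m,n\}}$. To our knowledge, neither (1.5) nor its consequences were known. The improvement depends on the instance. It does not lower the worst case over all data, and Section 7 shows that for this algorithm the worst case cannot be lowered. When $m$ is much smaller than $\nu$, the bound of [17] is better.

The proof rests on an identity (Lemma 3.2). It expresses the integrated squared distance between the scaled velocity of the central path and a moving orthogonal projector through two determinants. Several ingredients come from earlier work.

- Counting steps by an integral along the path is due to Sonnevend, Stoer and Zhao [18, 22].
- Nesterov and Nemirovski [12] estimate the length of a primal central path from the variation of the barrier by the Cauchy–Schwarz inequality. That is the closest argument we know, and it corresponds to the projectors $0$ and $I$ in our identity. The near-geodesic property of the primal-dual path [13] is also related.
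- The treatment of general search directions follows Monteiro [10].
- Without truncation, $\sum_i\ln(\bar z/z_i)$ is the logarithm of Kaporin's condition number [6], known from the conjugate gradient method. A related measure of near failure of strict complementarity was compared empirically with iteration counts in [4].

We use the following notation:

$\mathcal S^p$: the symmetric $p\times p$ matrices;
$G\bullet H=\mathrm{Tr}(G^TH)$;
$\|\cdot\|$, $\|\cdot\|_F$: the spectral and Frobenius norms;
$F^s$, $F^a$: the symmetric and skew-symmetric parts of a square matrix $F$;
$N=n+1$;
$\mathcal E$: the space of matrices $\mathrm{diag}(X,\tau)$ with $X\in\mathcal S^n$, $\tau\in R$;
$\phi(z)=z-1-\ln z$, with $\ln(1/0)=+\infty$.

For $z>0$ we have the elementary inequalities

$$(\sqrt z-1)^2\le\phi(z)\le(z-1)^2/z. \tag{1.6}$$

## 2 THE HOMOGENEOUS MODEL AND ITS EFFECTIVE DIMENSION

The residues of a point $(X,y,S,\tau,\kappa)$ are

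$$r_i=\tau b_i-A_i\bullet X,\qquad R_d=\tau C-\sum_{i=1}^m y_iA_i-S,\qquad \gamma=b^Ty-C\bullet X-\kappa. \tag{2.1}$$

We write $\tilde X=\mathrm{diag}(X,\tau)$ and $\tilde S=\mathrm{diag}(S,\kappa)$. Let $\mathcal H_0\subset\mathcal E\times\mathcal E$ be the linear space of pairs $(\tilde X,\tilde S)$ whose residues vanish for some $y$. The homogeneous model of [14] asks for an element of the cone

$$\mathcal H^*=\{(\tilde X,\tilde S)\in\mathcal H_0:\ \tilde X\succeq0,\ \tilde S\succeq0\}.$$

Every solution of (1.3) gives such an element with $\tau=1$, $\kappa=0$. Elements with $\kappa>0$ certify infeasibility of (P) or (D).

Substitution in (2.1), followed by polarization, shows that

$$\tilde U\bullet\tilde V=0,\qquad \tilde U\bullet\tilde V'+\tilde U'\bullet\tilde V=0\qquad\text{for all }(\tilde U,\tilde V),(\tilde U',\tilde V')\in\mathcal H_0. \tag{2.2}$$

Since the pair determines $y$, a count of equations gives $\dim\mathcal H_0\ge\dim\mathcal E$. By (2.2) the map $(\tilde U,\tilde V)\mapsto\tilde U+\tilde V$ is injective on $\mathcal H_0$, so the two dimensions are equal.

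Throughout, we fix a *centered starting point* $(X^0,y^0,S^0,\tau_0,\kappa_0)$, meaning that

$$X^0\succ0,\qquad X^0S^0=\mu_0I,\qquad \tau_0=1,\qquad \kappa_0=\mu_0>0.$$

The *standard starting point* is $(I,0,I,1,1)$. In (1.4) we take

$$\epsilon_0=\max\{N\mu_0,\ \|R_d^0\|_F,\ |r_1^0|,\dots,|r_m^0|\}.$$

If the residues of a point are $\mu/\mu_0$ times the initial ones, then its pair $(\tilde X,\tilde S)$ lies in

$$\mathcal A_\mu=(\mu/\mu_0)(\tilde X^0,\tilde S^0)+\mathcal H_0 .$$

The neighborhood $\mathcal N(\sigma)$ consists of the points with $\tilde X,\tilde S\succ0$ such that, for $\mu=\tilde X\bullet\tilde S/N$, the residues are $\mu/\mu_0$ times the initial ones and

$$\|\tilde X^{1/2}\tilde S\tilde X^{1/2}-\mu I\|_F\le\sigma\mu .$$

With each $(\tilde X^*,\tilde S^*)\in\mathcal H^*$ we associate the matrix

$$M=(\tilde X^0)^{-1/2}\tilde X^*(\tilde X^0)^{-1/2}+(\tilde S^0)^{-1/2}\tilde S^*(\tilde S^0)^{-1/2}. \tag{2.3}$$

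For the standard starting point, $M=\tilde X^*+\tilde S^*$. From (2.2) and $\tilde X^0\tilde S^0=\mu_0I$ we get

$$\tilde X\bullet\tilde S^*+\tilde S\bullet\tilde X^*=\mu\,\mathrm{Tr}M\qquad\text{for all }(\tilde X,\tilde S)\in\mathcal A_\mu. \tag{2.4}$$

Let $z_1,\dots,z_N$ be the eigenvalues of $M$. For $\Lambda\ge2$ we define

$$\Psi_\Lambda(M)=\sum_{i=1}^N\big(z_i-1+\min\{\Lambda,\ln(1/z_i)\}\big),\qquad \nu(\Lambda)=1+\frac1\Lambda\,\inf_{\mathcal H^*}\Psi_\Lambda(M). \tag{2.5}$$

We call $\nu(\Lambda)$ the *effective dimension*. A term of $\Psi_\Lambda$ equals $\phi(z_i)\ge0$ if $z_i\ge e^{-\Lambda}$, and is at least $\Lambda-1\ge1$ otherwise.

LEMMA 2.1. *Let $\Lambda\ge2$ and let $M$ be associated with an element of $\mathcal H^*$. Then:*

*(a) $1\le\nu(\Lambda)\le n+2$;*

*(b) if $\bar z=\mathrm{Tr}M/N>0$, then $\nu(\Lambda)\le1+\sum_i\min\{1,\Lambda^{-1}\ln(\bar z/z_i)\}$;*

*(c) $\nu(\Lambda)\le1+4\|M^{1/2}-I\|_F^2$.*

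*Proof* For (a), use $\Psi_\Lambda\ge0$ and the zero element of $\mathcal H^*$. For (b), divide the element by $\bar z$, so that the terms $z_i/\bar z-1$ sum to zero.

For (c), let $u=\sqrt{z_i}$. If $u\ge1/2$, the $i$th term of $\Psi_\Lambda$ is at most $\phi(u^2)=(u-1)^2+2\phi(u)\le5(u-1)^2$, by (1.6). If $u<1/2$, it is at most $\Lambda$. In both cases it is at most $4\Lambda(u-1)^2$. □

The next lemma collects standard facts about the central path.

LEMMA 2.2. *For every $\mu>0$ there is exactly one positive definite pair $(\tilde X_c,\tilde S_c)\in\mathcal A_\mu$ with $\tilde X_c\tilde S_c=\mu I$, and it depends smoothly on $\mu$. For a point of $\mathcal N(1/2)$ with the same $\mu$, the eigenvalues $\lambda_1,\dots,\lambda_{2N}$ of $\tilde X_c^{-1}\tilde X$ and $\tilde S_c^{-1}\tilde S$ satisfy*

$$1/4\le\lambda_j\le4,\qquad \sum_j(\sqrt{\lambda_j}-1)^2\le1 . \tag{2.6}$$

*Proof* Suppose first that a central pair exists for $\mu$, and take a point of $\mathcal N(\sigma)$, $\sigma\le1/2$, with this $\mu$. By (2.2), $(\tilde X-\tilde X_c)\bullet(\tilde S-\tilde S_c)=0$, which gives $\sum_j\lambda_j=2N$. The eigenvalues $\omega_i$ of $\tilde X\tilde S/\mu$ have sum $N$ and product $\prod_j\lambda_j$. Hence, by (1.6),

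$$\sum_j\phi(\lambda_j)=\sum_i\phi(\omega_i)\le\frac{\sigma^2}{1-\sigma}\le\frac12 .$$

Since $\phi(1/4)$ and $\phi(4)$ exceed $1/2$, this proves (2.6). The case $\sigma=0$ proves uniqueness.

The set of $\mu>0$ that have a central pair contains $\mu_0$. The derivative of $\tilde S-\mu\tilde X^{-1}$ along $\mathcal H_0$ is the map $(\tilde U,\tilde V)\mapsto\tilde V+\mu\tilde X^{-1}\tilde U\tilde X^{-1}$. It is injective by (2.2), and therefore bijective onto $\mathcal E$. By the implicit function theorem, the set is open and the pair is smooth in $\mu$.

Finally, (2.2) gives $\tilde X_c\bullet\tilde S^0+\tilde S_c\bullet\tilde X^0=N(\mu+\mu_0)$. Thus central pairs stay bounded for bounded $\mu$, and the set is also closed in $(0,\infty)$. □

## 3 THE VELOCITY OF THE CENTRAL PATH

We parametrize the central path by $t\ge0$, where $\mu=\mu_0e^{-t}$, and denote $d/dt$ by a prime. Let $G(t)$ solve the linear equation

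$$G'=\tfrac12\tilde X_c'\tilde X_c^{-1}G,\qquad G(0)=(\tilde X^0)^{1/2}.$$

Both $GG^T$ and $\tilde X_c$ solve $W'=\frac12(\tilde X_c'\tilde X_c^{-1}W+W\tilde X_c^{-1}\tilde X_c')$ with the same initial value. Therefore

$$\tilde X_c=GG^T,\qquad \tilde S_c=\mu G^{-T}G^{-1}.$$

The *scaled velocity* is the symmetric matrix $D=-G^{-1}\tilde X_c'G^{-T}$. It satisfies

$$G'=-\tfrac12GD,\qquad \tilde X_c'=-GDG^T,\qquad \tilde S_c'=-\mu G^{-T}(I-D)G^{-1}. \tag{3.1}$$

The pair $e^t(\tilde X_c,\tilde S_c)$ stays in a fixed translate of $\mathcal H_0$. Differentiating it gives

$$\big(G(I-D)G^T,\ \mu G^{-T}DG^{-1}\big)\in\mathcal H_0, \tag{3.2}$$

and so $D\bullet(I-D)=0$ by (2.2).

We shall see that the steplength of the algorithm is governed by

$$g(t)=\min\{\|D(t)-\Pi\|_F:\ \Pi\text{ an orthogonal projector on }R^N\}.$$

LEMMA 3.1. *The function $1/(1+g(t))$ is Lipschitz continuous with constant $1$.*

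*Proof* By (3.1), the derivative of the pair (3.2) is

$$\big(G[-D'-(D-D^2)]G^T,\ \mu G^{-T}[D'-(D-D^2)]G^{-1}\big).$$

It lies in $\mathcal H_0$, so (2.2) gives $\|D'\|_F=\|D-D^2\|_F$. Write $D=\Pi+F$ with $\|F\|_F=g$. Then

$$D-D^2=(I-\Pi)F(I-\Pi)-\Pi F\Pi-F^2,$$

and hence $\|D'\|_F\le g+g^2$. As $g$ is the distance from $D$ to a fixed set, it is locally Lipschitz and $|g'|\le g(1+g)$ almost everywhere. The claim follows. □

We now measure the path relative to the starting point. With $\bar G=(\tilde X^0)^{-1/2}G$, put

$$\bar X=(\tilde X^0)^{-1/2}\tilde X_c(\tilde X^0)^{-1/2}=\bar G\bar G^T,\qquad \bar S=(\tilde S^0)^{-1/2}\tilde S_c(\tilde S^0)^{-1/2}=e^{-t}\bar G^{-T}\bar G^{-1}.$$

LEMMA 3.2. *Let $[Q_1,Q_2]$ be a fixed orthogonal $N\times N$ matrix, where either block may be empty. Let $\Pi(t)$ be the orthogonal projector onto the range of $\bar G(t)^{-1}Q_2$. Then, for all $\Lambda\ge0$,*

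$$\int_0^\Lambda\|D(t)-\Pi(t)\|_F^2\,dt=-\ln\det\big(Q_1^T\bar X(\Lambda)Q_1\big)-\ln\det\big(Q_2^T\bar S(\Lambda)Q_2\big). \tag{3.3}$$

*Proof* Both sides vanish at $\Lambda=0$. Since $(\bar G^TQ_1)^T(\bar G^{-1}Q_2)=0$, the projector onto the range of $\bar G^TQ_1$ is $I-\Pi$. For a matrix $B$ of full column rank, the projector onto its range is $B(B^TB)^{-1}B^T$. Using this formula and (3.1), we obtain

$$-\frac{d}{dt}\ln\det(Q_1^T\bar XQ_1)=(I-\Pi)\bullet D,\qquad -\frac{d}{dt}\ln\det(Q_2^T\bar SQ_2)=\Pi\bullet(I-D).$$

The sum of these derivatives is $\mathrm{Tr}D-2\,\Pi\bullet D+\mathrm{Tr}\,\Pi$. It equals $\|D-\Pi\|_F^2$, because $\mathrm{Tr}D=D\bullet D$. □

THEOREM 3.3. *For every $\Lambda\ge2$,*

$$\int_0^\Lambda(1+g(t))\,dt\le\sqrt{3\nu(\Lambda)}\;\Lambda .$$

*Proof* At $t=\Lambda$ we have $\bar X\bar S=e^{-\Lambda}I$. So these matrices have common orthonormal eigenvectors $q_i$, with eigenvalues $x_i$ and $s_i$. Put into $Q_1$ the $q_i$ with $x_i\ge s_i$, put the others into $Q_2$, and let

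$$Y=\sum_i\max\{x_i,s_i\}\,q_iq_i^T .$$

Then $Y\succeq\bar X$, $Y\succeq\bar S$ and $Y\succeq e^{-\Lambda/2}I$. Lemma 3.2 gives

$$\int_0^\Lambda g^2\,dt\le-\ln\det Y. \tag{3.4}$$

Take any element of $\mathcal H^*$, and call the two summands in (2.3) $\bar X^*$ and $\bar S^*$. Apply (2.4) at the central pair and divide by $\mu$. This yields

$$\mathrm{Tr}M=\bar X^{-1}\bullet\bar X^*+\bar S^{-1}\bullet\bar S^*\ge Y^{-1}\bullet M .$$

Suppose that $r$ eigenvalues of $M$ are below $e^{-\Lambda}$, and let $M_1$ be obtained by raising them to $e^{-\Lambda}$. Then $Y^{-1}\bullet M_1\le\mathrm{Tr}M+re^{-\Lambda/2}$. Moreover $r\le\Psi_\Lambda(M)$, by the remark after (2.5). From $\ln\det(Y^{-1}M_1)\le Y^{-1}\bullet M_1-N$ we conclude that

$$-\ln\det Y\le\mathrm{Tr}M-N-\ln\det M_1+r=\Psi_\Lambda(M)+r\le2\Psi_\Lambda(M).$$

Taking the infimum over $\mathcal H^*$ in (3.4) gives $\int_0^\Lambda g^2\,dt\le2(\nu-1)\Lambda$. By the Cauchy–Schwarz inequality,

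$$\int_0^\Lambda(1+g)\,dt\le\big(1+\sqrt{2(\nu-1)}\big)\Lambda\le\sqrt{3\nu}\,\Lambda.\qquad\square$$

## 4 SEARCH DIRECTIONS

For a nonsingular $n\times n$ matrix $P$, let $H_P(B)=(PBP^{-1})^s$ be the symmetrization operator of Zhang [21]. Given $\xi\in[0,1]$, the direction $(U,w,V,\Delta\tau,\Delta\kappa)$, with $U,V\in\mathcal S^n$, is defined by

$$H_P(XV+US)=\xi\mu I-H_P(XS), \tag{4.1a}$$
$$\kappa\Delta\tau+\tau\Delta\kappa=\xi\mu-\tau\kappa, \tag{4.1b}$$
$$A_i\bullet U-b_i\Delta\tau=(1-\xi)r_i,\quad i=1,\dots,m, \tag{4.1c}$$
$$\sum_{i=1}^m w_iA_i+V-\Delta\tau\,C=(1-\xi)R_d, \tag{4.1d}$$
$$\Delta\kappa-b^Tw+C\bullet U=(1-\xi)\gamma. \tag{4.1e}$$

The direction analyzed in [14] has $P=X^{-1/2}$. Other choices of $P$ give the rest of the Monteiro–Zhang family, including the AHO and NT directions.

Put $\tilde U=\mathrm{diag}(U,\Delta\tau)$ and $\tilde V=\mathrm{diag}(V,\Delta\kappa)$. Equations (4.1c)–(4.1e) imply

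$$(\tilde U,\tilde V)+(1-\xi)(\tilde X,\tilde S)\in\mathcal H_0. \tag{4.2}$$

We work with the scaled matrices

$$\hat U=\tilde X^{-1/2}\tilde U\tilde X^{-1/2},\qquad \hat V=\frac1\mu\tilde X^{1/2}\tilde V\tilde X^{1/2},\qquad \Sigma=\frac1\mu\tilde X^{1/2}\tilde S\tilde X^{1/2}, \tag{4.3}$$

and with

$$T=\hat U\Sigma+\hat V+\Sigma-\xi I=K+F,\qquad K=\hat U+\hat V+\Sigma-\xi I,\qquad F=\hat U(\Sigma-I).$$

By (4.1a) and (4.1b), $T$ is similar to a skew-symmetric matrix. Hence $\mathrm{Tr}\,T=0$ and $\|T^s\|_F^2-\|T^a\|_F^2=\mathrm{Tr}(T^2)\le0$. Since $K$ is symmetric, $T^a=F^a$ and $K=T^s-F^s$. At a point of $\mathcal N(\sigma)$ we therefore have

$$\|T^s\|_F\le\sigma\|\hat U\|,\qquad \|K\|_F\le\|F^a\|_F+\|F^s\|_F\le\sqrt2\,\sigma\|\hat U\|. \tag{4.4}$$

If $P=X^{-1/2}$, then $T^s=0$ and $\|K\|_F\le\sigma\|\hat U\|$.

LEMMA 4.1. *At a point of $\mathcal N(\sigma)$ with $\sigma\le1/2$, the system (4.1) has a unique solution, and $\hat U\bullet\hat V=0$. A step of length $\theta\in[0,1]$ multiplies $\mu$ and all residues by $\chi(\theta)=1-(1-\xi)\theta$. Define*

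$$e(\theta)=(1-\theta)\sigma+\theta\|T^s\|_F+\theta^2\|\hat U\hat V\|_F .$$

*If $e(\theta)<\chi(\theta)$ on $[0,\theta_1]$, then for each $\theta\in[0,\theta_1]$ the new point lies in $\mathcal N(e(\theta)/\chi(\theta))$.*

*Proof* The system is square. For zero right-hand sides we have $\hat U\bullet\hat V=0$, and the argument for (4.4) gives

$$\|\hat U+\hat V\|_F\le\|\hat U\|_F/\sqrt2\le\|\hat U+\hat V\|_F/\sqrt2 .$$

Thus $\hat U=\hat V=0$, and then $w=0$. So the system is nonsingular.

From $\mathrm{Tr}\,T=0$ we get $\tilde U\bullet\tilde S+\tilde X\bullet\tilde V=-(1-\xi)N\mu$. Together with (4.2) and (2.2), this gives $\tilde U\bullet\tilde V=0$ and the formula for the new $\mu$. The formula for the residues follows from (4.1c)–(4.1e).

The matrix $\mu^{-1}(\tilde X+\theta\tilde U)(\tilde S+\theta\tilde V)-\chi(\theta)I$ is similar to

$$B=(1-\theta)(\Sigma-I)+\theta T+\theta^2\hat U\hat V .$$

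As long as both factors are positive definite, the eigenvalues of $B$ are real, and the sum of their squares is $\mathrm{Tr}(B^2)\le\|B^s\|_F^2\le e(\theta)^2$. The eigenvalues of the product are then at least $\mu(\chi(\theta)-e(\theta))>0$. By continuity, neither factor becomes singular on $[0,\theta_1]$. □

The algorithm uses two constants $0<\alpha<\beta<1/2$. We assume one of the following:

$$P=X^{-1/2}\ \text{ at every step, and }\ \frac{\beta^2}{2(1-\beta)^2}\le\alpha; \tag{4.5a}$$

$$P\ \text{ is arbitrary at every step, and }\ \alpha=1/5,\ \beta=1/4. \tag{4.5b}$$

Case (4.5a) is the setting of [14].

LEMMA 4.2. *A full step with $\xi=1$ maps $\mathcal N(\beta)$ into $\mathcal N(\alpha)$ and preserves $\mu$.*

*Proof* Let $\omega=\|\hat U+\hat V\|_F$. By orthogonality, $\|\hat U\|\le\omega$ and $\|\hat U\hat V\|_F\le\omega^2/2$. Also $\omega\le\beta+\|K\|_F$.

In case (4.5a) this gives $\omega\le\beta/(1-\beta)$, so $e(\theta)\le(1-\theta)\beta+\theta\alpha$. In case (4.5b), (4.4) gives $\omega\le\beta/(1-\sqrt2\beta)<0.4$, so $e(\theta)\le(1-\theta)\beta+0.18\,\theta$. Now apply Lemma 4.1. □

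The next lemma links the predictor step to Section 3.

LEMMA 4.3. *Consider a point of $\mathcal N(\alpha)$ with $\mu=\mu_0e^{-t}$, $t\ge0$, and let $\xi=0$. The step of length $\theta$ stays in $\mathcal N(\beta)$ whenever*

$$0\le\theta\le\frac{\beta-\alpha}{66\,(1+g(t))}.$$

*Proof* Put $h=1+g(t)$. Take the polar decomposition $\tilde X^{-1/2}G(t)=RO$, with $R\succ0$ and $O$ orthogonal. The eigenvalues of $R^{-2}$ are those of $\tilde X_c^{-1}\tilde X$. By (2.6),

$$\|R^{\pm1}\|\le2,\qquad \|R^{\pm1}-I\|_F\le2 .$$

Let $D_1=ODO^T$, and let $\Pi$ be an orthogonal projector with $\|D_1-\Pi\|_F=g(t)$. Under the scaling (4.3), the pair (3.2) becomes

$$U_1=R(I-D_1)R=I-\Pi+F_1,\qquad V_1=R^{-1}D_1R^{-1}=\Pi+F_2 .$$

Any orthogonal projector $\Pi_0$ satisfies $\|R^{\pm1}\Pi_0R^{\pm1}-\Pi_0\|_F\le2\cdot2+2=6$. Hence $\|F_1\|_F$ and $\|F_2\|_F$ are at most $4g+6\le6h$.

Put $U_2=I+\hat U-U_1$ and $V_2=\Sigma+\hat V-V_1$. By (3.2) and (4.2), this pair is the scaled form of an element of $\mathcal H_0$. So $U_2\bullet V_2=0$, and both $\|U_2\|_F$ and $\|V_2\|_F$ are at most $\omega=\|U_2+V_2\|_F$. We have

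$$\hat U=-\Pi+F_1+U_2,\qquad \hat V+\Sigma=\Pi+F_2+V_2,\qquad K=F_1+F_2+U_2+V_2 .$$

From (4.4) and $\alpha<1/2$ we get $\omega\le12h+(1+6h+\omega)/\sqrt2$, and therefore $\omega\le58h$. It follows that

$$\hat U=-\Pi+E_1,\qquad \hat V=-(I-\Pi)+E_2,\qquad \|E_1\|_F\le64h,\quad \|E_2\|_F\le65h .$$

The leading terms have product $\Pi(I-\Pi)=0$. With $\Gamma=66h$ we obtain

$$\|\hat U\|\le\Gamma,\qquad \|\hat U\hat V\|_F\le129h+4160h^2\le\Gamma^2 .$$

If $\theta\Gamma\le\beta-\alpha$, then $\beta\le1-\theta$, and (4.4) gives

$$e(\theta)\le(1-\theta)\alpha+\alpha\theta\Gamma+\theta^2\Gamma^2\le(1-\theta)\alpha+\beta(\beta-\alpha)\le(1-\theta)\beta .$$

Lemma 4.1 completes the proof. □

## 5 THE PREDICTOR-CORRECTOR ALGORITHM

The following method is of Mizuno–Todd–Ye type [8]. Under (4.5a) and from the standard starting point, it generates the iterates of [14, Algorithm 5.1]. Its parameters are $\epsilon>0$ and $\rho\in(0,\infty]$.

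**Algorithm 5.1.**
Begin at the centered starting point.
Repeat until $\tau>0$ and $(X,y,S)/\tau\in\mathcal F_\epsilon$, or until $\tau<1/(2(\rho+1))$:

*(Predictor step)* Solve (4.1) with $\xi=0$. Let $\bar\theta$ be the supremum of the $\theta_1\in[0,1)$ such that all steps of length $\theta\le\theta_1$ stay in $\mathcal N(\beta)$. Take the step of length $\bar\theta$, and stop if $\bar\theta=1$.

*(Corrector step)* Solve (4.1) with $\xi=1$ and take a full step.

If $\bar\theta<1$, the predicted point belongs to $\mathcal N(\beta)$ by continuity, and Lemma 4.2 returns it to $\mathcal N(\alpha)$. If $\bar\theta=1$, the last point has $\mu=0$ and zero residues. From now on

$$c_0=\frac{120}{\beta-\alpha},$$

and the constants in $O(\cdot)$ depend only on $c_0$.

LEMMA 5.2. *Let $\Lambda\ge2$. Unless Algorithm 5.1 has stopped earlier, $\mu_k\le\mu_0e^{-\Lambda}$ for some $k\le c_0\sqrt{\nu(\Lambda)}\,\Lambda$.*

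*Proof* Put $t_k=\ln(\mu_0/\mu_k)$, $h_k=1+g(t_k)$ and $c=(\beta-\alpha)/66$. By Lemma 4.3, $t_{k+1}-t_k\ge\bar\theta_k\ge c/h_k$. By Lemma 3.1, $1+g\ge h_k/(1+c)$ on $[t_k,t_k+c/h_k]$. Hence

$$\int_{t_k}^{t_{k+1}}(1+g)\,dt\ge\frac{c}{1+c}\ge\frac{\beta-\alpha}{67}.$$

If $t_j<\Lambda$, then Theorem 3.3 gives $j\le67\sqrt{3\nu}\,\Lambda/(\beta-\alpha)$. This implies $j+1\le c_0\sqrt\nu\,\Lambda$. □

We measure the size of a solution of (1.3) by

$$\rho^*=(X^0)^{-1}\bullet X^*+(S^0)^{-1}\bullet S^* .$$

For the standard starting point this is $\mathrm{Tr}(X^*+S^*)$. We can now state the main result.

THEOREM 5.3. *Let Algorithm 5.1 be run from a centered starting point under (4.5a) or (4.5b). Let $\Lambda(\cdot)$ and $\nu(\cdot)\le n+2$ be given by (1.4) and (2.5).*

*(i) Suppose that (1.3) has a solution of size $\rho^*\le\rho$, where $\rho=\infty$ is allowed. Then the algorithm terminates with $(X^k,y^k,S^k)/\tau_k\in\mathcal F_\epsilon$ after*

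$$K_\epsilon\le c_0\sqrt{\nu(\Lambda)}\;\Lambda,\qquad \Lambda=\Lambda(\rho^*),$$

*iterations.*

*(ii) For arbitrary data and finite $\rho$, the algorithm terminates at an index $k\le c_0\sqrt{\nu(\Lambda)}\,\Lambda$, where $\Lambda=\Lambda(\rho)$, with either*

*(iia) $(X^k,y^k,S^k)/\tau_k\in\mathcal F_\epsilon$, or*

*(iib) $\tau_k<1/(2(\rho+1))$.*

*In case (iib), (1.3) has no solution of size at most $\rho$.*

*Proof* The bound on $\tau$ is obtained as in [14, Theorem 4.4]. A solution of size $\rho^*$ gives an element of $\mathcal H^*$ with $\tau^*=1$ and $\mathrm{Tr}M=\rho^*+1$. At any point of $\mathcal N(\beta)$, (2.4) gives $\kappa\le\mu(\rho^*+1)$, while $\tau\kappa\ge\mu/2$. Therefore

$$\tau\ge\frac1{2(\rho^*+1)}. \tag{5.1}$$

By continuity this also holds after a step with $\bar\theta=1$. So (iib) excludes solutions of size at most $\rho$.

Next, suppose that an iterate has $\tau_k\ge1/(2(\rho_1+1))$ for some $\rho_1\ge0$. By Lemma 4.1, the gap and the residuals of $(X^k,y^k,S^k)/\tau_k$ are at most $4(\rho_1+1)^2\epsilon_0\mu_k/\mu_0$. This is at most $\epsilon$ once $\mu_k\le\mu_0e^{-\Lambda(\rho_1)}$.

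Part (i) now follows from (5.1) and Lemma 5.2 with $\rho_1=\rho^*$. Part (ii) follows from Lemma 5.2 with $\rho_1=\rho$. □

Lemma 2.1(a) recovers the complexity bound of [14], and Lemma 2.1(b) gives (1.5). The infimum in (2.5) also runs over infeasibility certificates. So part (ii) improves on $\sqrt n$ for infeasible problems too, whenever a certificate has a sufficiently even spectrum.

COROLLARY 5.4. *Use the standard starting point and $\rho=\infty$. Let $(X^*,y^*,S^*)\in\mathcal F^*$ and $\Lambda=\Lambda(\mathrm{Tr}(X^*+S^*))$.*

*(a) Let $0<\delta\le1$. If all but $d$ eigenvalues of $\mathrm{diag}(X^*+S^*,1)$ are at least $\delta$ times the mean eigenvalue, then*

$$K_\epsilon=O\big(\sqrt{d+1}\,\Lambda+\sqrt{n\Lambda\ln(1/\delta)}\big).$$

*In particular, $K_\epsilon=O(\sqrt{d+1}\,\Lambda+n\ln(1/\delta))$.*

*(b) $K_\epsilon=O\big((1+\|(X^*+S^*)^{1/2}-I\|_F)\,\Lambda\big)$.*

*(c) If $C=I$, then $K_\epsilon=O\big((1+\mathrm{Tr}X^*+\|\sum_iy_i^*A_i\|_F^2)^{1/2}\,\Lambda\big)$.*

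*Proof* In (a), Lemma 2.1(b) gives $\nu\le1+d+N\ln(1/\delta)/\Lambda$. Part (b) follows from Lemma 2.1(c). For (c), the relation $X^*S^*=0$ gives $(X^*+S^*)^{1/2}=(X^*)^{1/2}+(S^*)^{1/2}$. Since $|\sqrt z-1|\le|z-1|$, the norm in (b) is at most $\sqrt{\mathrm{Tr}X^*}+\|S^*-I\|_F$. Finally, $I-S^*=\sum_iy_i^*A_i$. □

## 6 A WARM-START ALGORITHM

Let $\hat Z\in\mathcal S^n$ be a guess for $X^*-S^*$, and let $\eta>0$ be a radius. For example, $\hat Z=\hat X-\hat S$ may come from a related problem or from another method. The guess need not be feasible, interior or centered.

Write $\hat Z=\sum_i\zeta_iq_iq_i^T$ with orthonormal $q_i$ and $|\zeta_1|\le\dots\le|\zeta_n|$. Define

$$\ell=\min\big(\{j:\ j\zeta_j^2\ge\eta^2\}\cup\{n\}\big),\qquad s=\eta/\sqrt\ell,\qquad p_i=\max\{|\zeta_i|,s\}. \tag{6.1}$$

At most $\ell$ indices have $|\zeta_i|<s$. Let $B_1$ and $B_2$ be the diagonal matrices formed by the $p_i$ with $\zeta_i\ge0$ and with $\zeta_i<0$, respectively. In the correspondingly ordered basis of the $q_i$, set

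$$X^0=\mathrm{diag}(B_1,\ s^2B_2^{-1}),\qquad S^0=\mathrm{diag}(s^2B_1^{-1},\ B_2),\qquad \tau_0=1,\qquad \kappa_0=s^2. \tag{6.2}$$

Let $y^0$ minimize $\|C-S^0-\sum_iy_iA_i\|_F$. This is a centered starting point with $\mu_0=s^2$. A related construction of centered warm starts, by smoothing, appears in [2]. Recall that $a=\max\{1,\max_i\|A_i\|_F\}$.

LEMMA 6.1. *Suppose that $(X^*,y^*,S^*)\in\mathcal F^*$ and $\|X^*-S^*-\hat Z\|_F\le\eta$. Then, for the starting point (6.2),*

$$\|M^{1/2}-I\|_F^2\le4\ell,\qquad \rho^*\le9n,\qquad \epsilon_0\le3n\eta(a+\eta).$$

*Proof* Put $X_1=\mathrm{diag}(B_1,0)$ and $S_1=\mathrm{diag}(0,B_2)$. Then $\|X_1-S_1-\hat Z\|_F\le s\sqrt\ell=\eta$, and so $\|(X^*-X_1)-(S^*-S_1)\|_F\le2\eta$. Expanding the square and using $X^*\bullet S^*=X_1\bullet S_1=0$, we get

$$\|X^*-X_1\|_F^2+\|S^*-S_1\|_F^2+2(X^*\bullet S_1+S^*\bullet X_1)\le4\ell s^2. \tag{6.3}$$

Let $W=(X^0)^{-1/2}X^*(X^0)^{-1/2}$ and $Z=(S^0)^{-1/2}S^*(S^0)^{-1/2}$, partitioned as in (6.2). Then $M=\mathrm{diag}(W+Z,1)$ and $WZ=0$. By the interlacing of eigenvalues,

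$$\mathrm{Tr}(W+Z)^{1/2}=\mathrm{Tr}\,W^{1/2}+\mathrm{Tr}\,Z^{1/2}\ge\mathrm{Tr}(W_{11})^{1/2}+\mathrm{Tr}(Z_{22})^{1/2}.$$

Consequently

$$\begin{aligned}\|M^{1/2}-I\|_F^2&=\mathrm{Tr}(W+Z)-2\,\mathrm{Tr}(W+Z)^{1/2}+n\\&\le\|(W_{11})^{1/2}-I\|_F^2+\|(Z_{22})^{1/2}-I\|_F^2+\mathrm{Tr}\,W_{22}+\mathrm{Tr}\,Z_{11}.\end{aligned}$$

Since $B_1\succeq sI$,

$$\|(W_{11})^{1/2}-I\|_F\le\|W_{11}-I\|_F\le\|X^*-X_1\|_F/s .$$

Also $\mathrm{Tr}\,W_{22}=X^*\bullet S_1/s^2$. The two terms with $Z$ are handled in the same way, and (6.3) gives the first claim.

The second claim follows from

$$\rho^*=\|(W+Z)^{1/2}\|_F^2\le(\sqrt n+2\sqrt\ell)^2\le9n .$$

Finally, (6.2) and (6.3) show that $\|X^0-X^*\|_F$ and $\|S^0-S^*\|_F$ are at most $2\eta+\sqrt n\,s\le3\sqrt n\,\eta$. Hence $|r_i^0|\le3a\sqrt n\,\eta$ and, by the choice of $y^0$, $\|R_d^0\|_F\le3\sqrt n\,\eta$. As $N\mu_0\le2n\eta^2$, the third claim holds. □

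Lemmas 6.1 and 2.1(c) give $\nu(\Lambda)\le17\ell$ for every $\Lambda\ge2$. Lemma 6.1 also gives

$$\Lambda(\rho^*)\le\Lambda_\eta:=\max\{2,\ \ln(1200\,n^3\eta(a+\eta)/\epsilon)\}.$$

Theorem 5.3(i) therefore yields a bound that can be evaluated before the algorithm is run.

THEOREM 6.2. *Let $\hat Z\in\mathcal S^n$ and $\eta>0$ be arbitrary, and let $\ell\le n$ be given by (6.1). Run Algorithm 5.1 from (6.2), with $\rho=\infty$ and under (4.5a) or (4.5b), for at most*

$$c_0\sqrt{17\ell}\;\Lambda_\eta=O\Big(\sqrt\ell\,\ln\Big(2n+\frac{\eta(a+\eta)}{\epsilon}\Big)\Big)$$

*iterations. Then either the algorithm finds an $\epsilon$-approximate solution, or (1.3) has no solution with $\|X^*-S^*-\hat Z\|_F\le\eta$.*

For $\hat Z=0$ we have $\ell=n$. If at most $d$ eigenvalues of $\hat Z$ lie in an interval $(-\delta,\delta)$, then $\ell\le\max\{d+1,\lceil\eta^2/\delta^2\rceil\}$. In particular, $\ell=1$ when $\hat Z$ has no eigenvalue in $(-\eta,\eta)$. The solution need not be unique, and the constraints may be arbitrarily ill conditioned.

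## 7 A MATCHING LOWER BOUND

An elementary example with a repeated constraint shows that Theorem 5.3 is sharp. Let $d\ge4096$, $n\ge d+2$, $m=2$ and $b=(0,-1)^T$. Define the data by

$$C-y_1A_1-y_2A_2=\mathrm{diag}\left(\begin{pmatrix}1&y_1\\y_1&y_2\end{pmatrix},\ y_1I_d,\ I_{n-d-2}\right).$$

The feasible central path has $y_1(\mu)=\sqrt{d\mu/2}$ and $y_2(\mu)=y_1(\mu)^2+\mu$, with slack $S(\mu)$ and $X(\mu)=\mu S(\mu)^{-1}$. We start at its point with $\mu_0=1$. The homogeneous central path is then $(X(\mu),y(\mu),S(\mu),1,\mu)$, and $\epsilon_0=N$.

THEOREM 7.1. *For this problem and $0<\epsilon\le1/N$, there is a solution with $\Lambda=\Lambda(\rho^*)\le5\ln(1/\epsilon)$, and $\nu(\Lambda)\le d+1$. Algorithm 5.1 needs at least $\frac1{64}\sqrt d\,\ln(1/\epsilon)$ iterations to find an $\epsilon$-approximate solution.*

*Proof* The triple $X^*=e_2e_2^T$, $y^*=0$, $S^*=C$ solves (1.3). Its matrix $M$ has $d$ zero eigenvalues and two eigenvalues $1+d/2$, and the others equal $1$. So $\rho^*=n$ and $\Lambda=\ln(4N^3/\epsilon)\le5\ln(1/\epsilon)$. Lemma 2.1(b) gives $\nu\le d+1$.

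Consider a predictor step that starts at level $\mu_k$. Its midpoint lies in $\mathcal N(\beta)$ at level $\mu=(1-\bar\theta/2)\mu_k$, and its slack $S$ satisfies $S^k\preceq2S$. By (2.6),

$$S(\mu_k)\preceq4S^k\preceq8S\preceq32\,S(\mu).$$

Evaluate the outer quadratic forms at $(-y_1(\mu),1,0,\dots,0)^T$. This gives

$$\frac d2(\sqrt{\mu_k}-\sqrt\mu)^2\le32\mu .$$

Hence $1-\bar\theta/2\ge(1+8/\sqrt d)^{-2}\ge1-16/\sqrt d$, that is, $\bar\theta\le32/\sqrt d\le1/2$. Each iteration therefore increases $\ln(1/\mu_k)$ by at most $64/\sqrt d$.

Every iterate has $X\bullet S\ge n\mu/2$ and, by (2.6), $\tau\le4$. So an $\epsilon$-approximate solution requires $\mu\le32\epsilon/n\le\epsilon$. □

## 8 FURTHER REMARKS

Algorithm 5.1 never computes $\nu$. The gain comes entirely from its adaptive steplength, so it does not carry over to the short-step method of [14, Section 6], which reduces $\mu$ by a fixed factor. As in [14], we count iterations in exact arithmetic. We have not optimized the constants or carried out numerical experiments.

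Two questions remain open. A single eigenvalue of $M$ that far exceeds the sum of all the others makes those others small relative to the mean, and our estimate may then be no better than $\sqrt n\,\Lambda$. We do not know whether another algorithm can avoid this. We also do not know whether the identity (3.3) has an analogue for the barrier of [17].
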